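# Honest Inference on Scale and Location under Arbitrary Gaussian Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence sets for the scale and location of additive noise that are valid for every sample size and every Gaussian copula. We assume no stationarity, no ordering and no bound on the correlations, and we allow a weakly sparse signal. The error bar is a power of the distance between the sorted observations and the fitted quantiles. We determine the optimal size of such sets, up to constants, for every reference law satisfying an analyticity condition. For Student, logistic and many stable laws, a single set is valid under all correlation matrices and has size $n^{-1/2}$ when the noise happens to be independent. For the normal law, the optimal size is $n^{-1/4}$ if one parameter is unknown, and it does not tend to zero if both are. The only other exceptions are signed powers of a normal variable in the scale model.

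## 1. Introduction

The level of the noise in a long vector of observations is easy to estimate. It is much harder to say how accurate the estimate is when the noise is correlated in an unknown way. Consider
$$X_k=Y_k+\mu+\sigma Z_k,\qquad Z_k=\Psi^{-1}(\Phi(W_k)),\qquad 1\le k\le n. \tag{1.1}$$
Here $\Psi$ is a known distribution function, $\Phi$ is the standard normal one, and $\boldsymbol W$ is a centered Gaussian vector with unit variances and an unknown, possibly singular, correlation matrix $R$. The signal $\boldsymbol Y$ is small or sparse and may depend on the noise.

We ask for confidence sets, computed from the single vector $\boldsymbol X$, that have the prescribed coverage for **every** $R$ and are small whenever the dependence is in fact weak.

### Error bounds under unknown dependence

González Cázares and Jaramillo Gil [8] estimate $\sigma$, when $\mu=0$, by matching the sorted sample to the quantiles of $\Psi$. Under a tail condition, their weighted median has error
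$$\mathrm O_{\mathbb P}\big(n^{-1/p}\|\boldsymbol Y\|_p+\sqrt{D_n}/n\big),\qquad D_n=\sum_{i,j}|R_{ij}|.$$
The estimator does not use $R$, but the guarantee does, and $D_n$ is not observed.

Methods that produce error bars under dependence usually take some structure as input, such as independent clusters [10] or spatial locations [13]. Without such information the known results are largely negative [14, 11]. In particular, Kojevnikov and Song [11] use equicorrelated normal vectors to rule out consistent discrimination of a mean. The price of adaptation for confidence intervals has recently been determined in contamination models with independent observations [12, 17].

### Histograms of correlated normal variables

Efron [6] showed that correlation can widen or narrow the histogram of standard normal variables, much as a change of scale would. The effect is studied through Hermite expansions in [15, 2, 4, 9]. Sun and Stephens [16] observed that the widened histograms do not look normal, and showed that the expansion can represent a normal density only up to standard deviation $\sqrt2$. Our question requires a sharp form of this observation, uniform in $R$. It will follow that the only standard deviation attainable in a centered normal limit is $1$.

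### Main contribution

We prove that Gaussian dependence cannot move the fitted parameter without also spoiling the fit. With probability $1-\alpha$, uniformly in $n$ and $R$,
$$\text{estimation error}\ \lesssim\ (\text{observed lack of fit}+\text{size of the signal})^{\kappa}.$$
If the signal is known to have size at most $\varepsilon$, this gives a confidence set of expected size $\mathrm O((\sqrt{D_n}/n+\varepsilon)^\kappa)$, with no knowledge of $D_n$. We also show that no valid set achieves a better rate. The exponent is as follows.

| Unknown parameter | Reference law | $\kappa$ |
|---|---|---|
| scale | signed power of a standard normal variable | $1/2$ |
| location | normal | $1/2$ |
| both, with $\sigma$ in a known compact range | normal | $0$ |
| any of the three | every other law satisfying Condition (A) below | $1$ |

When $\kappa=1$, complete ignorance of $R$ costs only a constant factor. In the location-scale model, the impossibility of inference under unknown dependence characterizes the normal law.

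### Organization of the paper

Section 2 defines the confidence sets and states the two main theorems. Sections 3 and 4 show that dependence cannot imitate large and small changes of parameter, respectively. Section 5 proves the lower bounds, and Section 6 treats high-frequency observations. Two auxiliary lemmas are proved in the Appendix.

## 2. Confidence sets from the sorted sample

We identify laws with their distribution functions, put $F(f)=\int f\,\mathrm dF$, and write $\iota[\boldsymbol x]$ for the empirical law of $\boldsymbol x\in\mathbb R^n$. The constants $c,C>0$ may change from line to line and never depend on $n$ or $R$.

Let $H_k$ be the monic Hermite polynomials, and set
$$r_k=\Big(n^{-2}\sum_{i,j}R_{ij}^k\Big)^{1/2},\qquad r=\max\{r_1,r_2\}.$$
Then $n^{-1/2}\le r\le\sqrt{D_n}/n$, and $r_k\le r_j$ when $j\le k$ and $j$ is even. For a centered function $f=\sum_{k\ge1}f_kH_k/\sqrt{k!}$ in $L^2(\Phi)$, orthogonality gives
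$$\mathbb E\big[\iota[\boldsymbol W](f)^2\big]=\sum_{k\ge1}f_k^2r_k^2\le r^2\|f\|_2^2. \tag{2.1}$$

We also use the inequality of Carbery and Wright [3, Thm 8]. There is an absolute constant $C$ such that, if $P$ is a polynomial of degree at most $k$ in a log-concave random vector and $\|P\|_2>0$, then
$$\mathbb P\big[|P|\le t\|P\|_2\big]\le Ck\,t^{1/k},\qquad t>0. \tag{2.2}$$

### 2.1. Heuristic considerations

By (2.2), one draw of a polynomial gives an upper confidence bound for its norm. This resembles the classical confidence intervals based on one observation [1]. We therefore look for an observable polynomial whose norm controls the estimation error. The simplest case does not even require Gaussianity.

**Proposition 2.1.** *Let $\boldsymbol X=\sigma\boldsymbol Z$, where $\boldsymbol Z$ is any log-concave vector with $\mathbb EZ_i^2=1$ and $\mathbb EZ_i^4=k_4$ for all $i$. Put $M_j=n^{-1}\sum_iX_i^j$. For an absolute constant $C$, with probability at least $1-\alpha$,*
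$$|M_2-\sigma^2|\le C\alpha^{-5/2}\,\big|M_2^2-M_4/k_4\big|^{1/2}.$$

*Proof.* Let $v=\operatorname{Var}M_2$, which we may assume positive. The quartic $P=M_2^2-M_4/k_4$ has mean $v$, so $\|P\|_2\ge v$. By (2.2), $|P|\ge c\alpha^4v$ with probability at least $1-\alpha/2$. By Chebyshev's inequality, $(M_2-\sigma^2)^2\le2v/\alpha$ with probability at least $1-\alpha/2$. ∎

For independent normal data this interval has length of order $n^{-1/4}$, which turns out to be optimal. For most other laws, dependence distorts the shape of the sample already at first order, and the square root disappears. To allow signals and heavy tails, we replace moments by a bounded measure of fit.

### 2.2. Models and lack of fit

We consider three models:

- **(S)** $\mu=0$, and $\sigma>0$ is unknown.
- **(L)** $\sigma=1$, and $\mu\in\mathbb R$ is unknown.
- **(LS)** $\mu\in\mathbb R$ and $\sigma\in[1/L,L]$ are unknown, where $L>1$ is given.

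Write $\theta=(\mu,\log\sigma)$, dropping the known coordinate. The parameter set is then $\Theta\subset\mathbb R^d$, with $d\in\{1,2\}$. For every $\theta\in\mathbb R^d$, let $\Psi_\theta$ be the law of $\mu+\sigma Z_1$.

**Condition (A).**

- $\Psi$ is strictly increasing on $\mathbb R$ and has a density $\psi$. In (LS), $\psi$ is continuous and positive.
- The map from $\theta$ to the density of $\Psi_\theta$ is real analytic from $\mathbb R^d$ to $L^1(\mathbb R)$.
- The Fisher information is finite: the gradient of this map at $0$ is $\mathsf s\psi$, with $\mathsf s\in L^2(\Psi;\mathbb R^d)$.

By dominated convergence, analyticity holds if $\psi$ extends holomorphically to $\{|\operatorname{Im}z|<c(1+|\operatorname{Re}z|)\}$ and is $\mathrm O((1+|z|)^{-1-c})$ there. This covers normal, Student, Cauchy and logistic laws, and finite normal mixtures. It also covers stable laws of index greater than one, as one sees by rotating the contour in the inversion formula. In (S) the region $\{|\operatorname{Im}z|<c|\operatorname{Re}z|\}$ suffices, which adds the Laplace law.

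We assume (A) from now on. Then $Q=\Psi^{-1}\circ\Phi$ and its inverse $U=\Phi^{-1}\circ\Psi$ are increasing homeomorphisms of $\mathbb R$. We call $\Psi$ a *signed power* if, for some $\beta,c_+,c_->0$,
$$Q(w)=c_+w^\beta\quad(w\ge0),\qquad Q(w)=-c_-|w|^\beta\quad(w<0). \tag{2.3}$$
This includes $\Psi=\Phi$. The exponent $\kappa$ is defined by the table in the Introduction.

We measure fit with the distance
$$\mathfrak D(F,G)=\int_{\mathbb R}\frac{|F(x)-G(x)|}{1+x^2}\,\mathrm dx=\int_0^1\big|\arctan F^{-1}(u)-\arctan G^{-1}(u)\big|\,\mathrm du,$$
which metrizes weak convergence. Integration by parts gives
$$|F(f)-G(f)|\le\sup_x\big[(1+x^2)|f'(x)|\big]\,\mathfrak D(F,G). \tag{2.4}$$
The lack of fit of a candidate $\theta'=(\mu',\log\sigma')$ and the size of the signal are
$$\Delta(\theta')=\mathfrak D\big(\iota[(\boldsymbol X-\mu')/\sigma'],\Psi\big),\qquad \varepsilon(\boldsymbol Y)=\frac1n\sum_k\min\{|Y_k|/\sigma,1\}.$$
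The first is computed from the sorted observations. The second is at most the proportion of non-zero $Y_k$, and at most $n^{-1/p}\|\boldsymbol Y\|_p/\sigma$ for $p\ge1$. Matching coordinates shows that
$$\mathfrak D(\iota[\boldsymbol Z+\boldsymbol Y/\sigma],\iota[\boldsymbol Z])\le\pi\,\varepsilon(\boldsymbol Y). \tag{2.5}$$

### 2.3. An observable non-asymptotic error bound

**Theorem 2.2.** *Suppose $\kappa>0$ and let $\alpha\in(0,1)$. There is a constant $K=K(\alpha,\Psi,\Theta)$ with the following property. For every $n$ and $R$, there is an event determined by $\boldsymbol W$, of probability at least $1-\alpha$, on which*
$$\min\{|\theta'-\theta|,1\}+r_2\le K\big(\Delta(\theta')+\varepsilon(\boldsymbol Y)\big)^\kappa \tag{2.6}$$
*for all true parameters $\theta\in\Theta$, all signals $\boldsymbol Y\in\mathbb R^n$ and all candidates $\theta'\in\Theta$.*

**Remark 2.3.** Since (2.6) holds simultaneously in $\theta'$, it attaches an error bar to any estimator, including those of [8]. It also bounds the root mean square correlation $r_2$. A good fit therefore certifies that the dependence is weak.

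The proof combines Propositions 3.1 and 4.1 below.

*Proof of Theorem 2.2.* The left side of (2.6) is at most $2$. It thus suffices to treat the case $\Delta(\theta')+\varepsilon(\boldsymbol Y)\le\eta_0$, for a small constant $\eta_0$. Put
$$\widetilde{\boldsymbol X}=\boldsymbol Z+\boldsymbol Y/\sigma,\qquad a=(\mu'-\mu)/\sigma,\qquad b=\sigma'/\sigma,\qquad\vartheta=(a,\log b).$$
Then $(\boldsymbol X-\mu')/\sigma'=(\widetilde{\boldsymbol X}-a)/b$ and $|\theta'-\theta|\le C|\vartheta|$.

We first confine $\vartheta$ to a compact set. Choose $T>1$ with $\mathbb P[1/T\le|Z_1|\le T]\ge1-\alpha/30$. By Markov's inequality, with probability at least $1-\alpha/3$, at least nine tenths of the $|Z_k|$ lie in $[1/T,T]$. Work on this event.

The proportion of indices with $|Y_k|/\sigma>1/(2T)$ is at most $2T\eta_0$. For small $\eta_0$, at least four fifths of the $|\widetilde X_k|$ therefore lie in $J=[1/(2T),2T]$. Since $\mathfrak D$ metrizes weak convergence, at least half of the values $|\widetilde X_k-a|/b$ also lie in $J$. Some index has both properties. In (S), where $a=0$, this bounds $b$ above and below. In the other models $b$ is already bounded above and below, and this bounds $a$.

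Hence $\vartheta$ lies in a fixed compact set $\mathcal K$. The affine maps with parameters in $\mathcal K$ change $\mathfrak D$ by a bounded factor, so (2.5) gives
$$\mathfrak D(\iota[\boldsymbol Z],\Psi_\vartheta)\le C\big(\Delta(\theta')+\varepsilon(\boldsymbol Y)\big).$$
Take $\delta$ from Proposition 4.1 at level $\alpha/3$, and apply Proposition 3.1 at level $\alpha/3$ to $\mathcal K\cap\{|\vartheta|\ge\delta\}$. For small $\eta_0$, Proposition 3.1 forces $|\vartheta|<\delta$, and Proposition 4.1 then gives (2.6). All three events depend only on $\boldsymbol W$. ∎

### 2.4. Optimal size of honest confidence sets

Some bound on the signal must be supplied, because a signal proportional to $\boldsymbol Z$ is a change of scale. Fix $\varepsilon\in[0,1]$, and call a random signal *admissible* if $\varepsilon(\boldsymbol Y)\le\varepsilon$ almost surely. Its joint law with $\boldsymbol W$ is unrestricted.

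A measurable closed set $\mathcal C(\boldsymbol X)\subset\Theta$ is *honest* if $\mathbb P[\theta\in\mathcal C(\boldsymbol X)]\ge1-\alpha$ for every $\theta\in\Theta$, every correlation matrix and every admissible signal. Its size is $|\mathcal C|=\min\{\operatorname{diam}\mathcal C,1\}$.

**Theorem 2.4.** *Let $\alpha\in(0,1/2)$. There are $c,C>0$, depending only on $\alpha$, $\Psi$ and $\Theta$, such that the following hold for all $n\ge1$ and $\varepsilon\in[0,1]$.*

*(a) There is an honest set, depending only on the sorted sample, such that for all $\theta$, all $R$ and all admissible signals,*
$$\mathbb E|\mathcal C|\le C(r+\varepsilon)^\kappa\le C\big(\sqrt{D_n}/n+\varepsilon\big)^\kappa.$$

*(b) For every honest set and every $D\in[n,n^2]$, there are $\theta$ and $R$ with $D_n\le D$ such that, with $\boldsymbol Y=0$,*
$$\mathbb E|\mathcal C|\ge c\big(\sqrt D/n+\varepsilon\big)^\kappa.$$

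**Remark 2.5.** Part (b) includes procedures that use the order of the observations. For normal noise in (S), the estimator of [8] converges at rate $\sqrt{D_n}/n$ when there is no signal. Only the square root of this accuracy can be certified.

**Remark 2.6.** Some restriction on the copula is necessary. Suppose $\psi$ is unimodal with mode $0$, and let $s<1$. Then $\Psi=s\Psi(\cdot/s)+(1-s)G$ for some law $G$. Draw an i.i.d. sample from $\Psi(\cdot/s)$ with probability $s$, and from $G$ otherwise. Its marginals are $\Psi$. Under i.i.d. sampling at scale $s$, a set valid for all copulas must therefore contain both scales $1$ and $s$ with probability at least $1-\alpha-\alpha/s$. For $s$ close to $1$ this is positive, so the set cannot shrink.

*Proof of Theorem 2.4(a).* If $\kappa=0$, take $\mathcal C=\Theta$. Otherwise, use the continuity of $\Delta$ to select $\hat\theta$ from a countable dense subset of $\Theta$ with $\Delta(\hat\theta)\le\inf_\Theta\Delta+1/n$. Set
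$$\mathcal C=\big\{\theta\in\Theta:\ \min\{|\theta-\hat\theta|,1\}\le K(\Delta(\hat\theta)+\varepsilon)^\kappa\big\}. \tag{2.7}$$
This set is honest by Theorem 2.2, and $|\mathcal C|\le2K(\Delta(\hat\theta)+\varepsilon)^\kappa$. By (2.1), $\mathbb E|\iota[\boldsymbol Z](x)-\Psi(x)|\le r/2$ for every $x$. Together with (2.5), this gives $\mathbb E\Delta(\theta)\le\pi(r/2+\varepsilon)$ at the true parameter. Since $1/n\le r$, Jensen's inequality completes the proof. ∎

Part (b) is proved in Section 5.

## 3. Large changes of parameter

**Proposition 3.1.** *Suppose $\kappa>0$. For every $\alpha\in(0,1)$ and every compact $\mathcal K\subset\mathbb R^d\setminus\{0\}$, there is $\eta>0$ such that, for all $n$ and $R$,*
$$\mathbb P\Big[\inf_{\theta\in\mathcal K}\mathfrak D(\iota[\boldsymbol Z],\Psi_\theta)\le\eta\Big]\le\alpha.$$

We argue by compactness. The possible limits of $\iota[\boldsymbol W]$ are described by the next lemma. It is a form of the Dovbysh–Sudakov representation [5] and of the principal factor approximation [7, 2], and a proof is included in the Appendix.

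Let $g=(g_1,g_2,\dots)$ be i.i.d. standard normal. For a probability measure $\Lambda$ on the unit ball of $\ell^2$, define the random law
$$\nu_g=\int N\big(\langle u,g\rangle,1-|u|^2\big)\,\Lambda(\mathrm du).$$
The series $\langle u,g\rangle=\sum_lu_lg_l$ converges in $L^2(\Lambda)$ almost surely.

**Lemma 3.2.** *Any sequence of Gaussian vectors with standard normal coordinates has a subsequence $\boldsymbol W^j$ that can be realized so that $\iota[\boldsymbol W^j]\to\nu_g$ weakly, almost surely. Here $\Lambda$ is deterministic, and $\int u_l^2\,\mathrm d\Lambda$ is non-increasing in $l$.*

Let $F_\theta$ be the image of $\Psi_\theta$ under $U$, and put $\mathcal M=\{F_\theta:\theta\in\mathbb R^d\}$. Thus $F_0=\Phi$, and every member of $\mathcal M$ has full support.

**Lemma 3.3.** *If $\kappa>0$ and $\int u_1^2\,\mathrm d\Lambda>0$, then $\mathbb P[\nu_g\in\mathcal M]=0$.*

*Proof.* Suppose otherwise. Freeze $g_*=(g_2,g_3,\dots)$, let $(u,\xi)$ have law $\Lambda\otimes\Phi$, and put
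$$A=u_1,\qquad V=\sum_{l\ge2}u_lg_l+\sqrt{1-|u|^2}\,\xi,\qquad\nu_\lambda=\operatorname{Law}(V+\lambda A).$$
Then $\nu_g=\nu_{g_1}$, $|A|\le1$, and $A$ is not almost surely zero.

Let $\gamma=\operatorname{ess\,inf}|A|$. Averaged over $g_*$, the law of $V$ is a mixture of centered normal laws of variance at most $1-\gamma^2$. So, for almost every $g_*$,
$$\gamma>0\quad\Longrightarrow\quad\int e^{(1+\gamma^2)w^2/2}\,\nu_0(\mathrm dw)<\infty. \tag{3.1}$$
By Fubini's theorem, we can fix $g_*$ satisfying (3.1) for which $E=\{\lambda:\nu_\lambda\in\mathcal M\}$ is uncountable. For $\lambda\in E$, write $\nu_\lambda=F_{\theta(\lambda)}$ with $\theta(\lambda)=(a_\lambda,\log b_\lambda)$.

**Step 1.** We show that $E=\mathbb R$.

No $\nu_\lambda$ is a point mass, since otherwise all of them would have bounded support. Apply the convergence of types theorem to the images of the $\nu_\lambda$ under $Q$. It shows that $E$ is closed and that $\theta(\cdot)$ is continuous on $E$.

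Let $\lambda_0$ be an accumulation point of $E$. The derivative of the distribution function $\Psi_\theta$ in a non-zero direction is its density times a non-zero affine function. Hence the partial derivatives of $F_\theta$ are linearly independent signed measures. By uniqueness of Fourier transforms, there are functions $f_1,\dots,f_d$, each of the form $\cos(sw)$ or $\sin(sw)$, for which $\theta\mapsto(F_\theta(f_i))_{i\le d}$ has an invertible derivative at $\theta(\lambda_0)$. By (A), this map has an analytic local inverse.

Since $A$ is bounded, $\lambda\mapsto\nu_\lambda(e^{is\cdot})$ is entire for every $s$. Composing the local inverse with $\lambda\mapsto(\nu_\lambda(f_i))_{i\le d}$ gives an analytic function $\tilde\theta$ on an interval around $\lambda_0$. It agrees with $\theta(\lambda)$ at the points of $E$ near $\lambda_0$. For every $s$, the zeros of the analytic function
$$\lambda\mapsto\nu_\lambda(e^{is\cdot})-F_{\tilde\theta(\lambda)}(e^{is\cdot})$$
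accumulate at $\lambda_0$, so it vanishes on the whole interval. Thus the set of accumulation points of $E$ is non-empty, open and closed, and $E=\mathbb R$.

**Step 2.** We record three facts.

First, the quantile of $\nu_\lambda$ at level $\Psi(z)$ is $U(a_\lambda+b_\lambda z)$. Since $|A|\le1$,
$$|U(a_\lambda+b_\lambda z)-U(a_0+b_0z)|\le|\lambda|\qquad\text{for all }z\in\mathbb R. \tag{3.2}$$
Second, by the definition of $\nu_\lambda$,
$$\lambda^{-1}U(a_\lambda+b_\lambda Z_1)\to A\quad\text{in law as }\lambda\to\infty. \tag{3.3}$$
In particular, $(a_\lambda,b_\lambda)$ is not constant. Third,
$$\sup_z|U(a_0+b_0z)-U(z)|<\infty\quad\Longrightarrow\quad\gamma=0. \tag{3.4}$$
Indeed, under this hypothesis $\nu_0$ is the law of a bounded perturbation of the standard normal variable $U(Z_1)$. For $\gamma>0$ the integral in (3.1) would then diverge.

**Step 3.** Suppose that $b_\lambda=b$ for all $\lambda$.

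Then $a_\lambda$ is not constant. By (3.2), $U(x+h)-U(x)$ is bounded in $x$ for some $h\ne0$. By iteration and monotonicity it is bounded for every $h$, locally uniformly in $h$. The variables $U(a_\lambda+bZ_1)-U(a_\lambda)$ are therefore tight, and (3.3) shows that $A$ is a non-zero constant.

Hence $\gamma>0$, and (3.4) forces $b\ne1$. The model must therefore be (LS). Moreover, $\nu_\lambda$ is the translate of $\nu_0$ by $\lambda A$. Comparing quantiles gives
$$Q(w+\lambda A)-Q(w)=a_\lambda-a_0\qquad\text{for all }w,\lambda.$$
Since $Q$ is continuous, it is affine, and $\Psi$ is normal. This is the excluded case $\kappa=0$.

**Step 4.** Suppose that $b_\lambda\ne b_0$ for some $\lambda$.

By (3.2), $U\circ\varphi-U$ is bounded for an increasing affine map $\varphi$ of slope different from $1$. The same holds for all positive and negative iterates of $\varphi$. For large $|x|$, any given increasing affine map lies between two such iterates. By monotonicity, $U\circ\chi-U$ is bounded for every increasing affine $\chi$. In particular, $\gamma=0$ by (3.4).

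Put $s_\lambda=\max\{|a_\lambda|,b_\lambda\}$. The pairs $(a_\lambda,b_\lambda)/s_\lambda$ lie in a compact set on which $a+bZ_1$ has no atom at zero. Thus the variables $\log(|a_\lambda+b_\lambda Z_1|/s_\lambda)$ are tight. By the preceding paragraph, so are the distances from $U(a_\lambda+b_\lambda Z_1)$ to the set $\{U(s_\lambda),U(-s_\lambda)\}$. By (3.3), $A$ takes at most two values.

Since $\gamma=0$, one of these values is zero, so $A$ has constant sign. Each $\nu_\lambda$ is then stochastically comparable with $\nu_0$. Thus the affine function $z\mapsto(a_\lambda+b_\lambda z)-(a_0+b_0z)$ does not change sign, and $b_\lambda=b_0$ for all $\lambda$. This contradiction completes the proof. ∎

*Proof of Proposition 3.1.* Otherwise there are $\eta_j\to0$ and Gaussian vectors $\boldsymbol W^j$ for which the corresponding events have probability greater than $\alpha$. Pass to the subsequence of Lemma 3.2. With probability at least $\alpha$, infinitely many of these events occur. On that event, compactness gives $\nu_g=F_\theta$ for some $\theta\in\mathcal K$.

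If $\int u_1^2\,\mathrm d\Lambda>0$, this contradicts Lemma 3.3. Otherwise $\Lambda=\delta_0$ and $\nu_g=F_0$, which is impossible because $0\notin\mathcal K$. ∎

## 4. Small changes of parameter

In this section we write $\mathfrak D_\theta=\mathfrak D(\iota[\boldsymbol Z],\Psi_\theta)$.

**Proposition 4.1.** *Suppose $\kappa>0$ and let $\alpha\in(0,1)$. There are $\delta,K>0$ such that, for all $n$ and $R$, with probability at least $1-\alpha$,*
$$|\theta|+r_2\le K\,\mathfrak D_\theta^\kappa\qquad\text{for all }|\theta|\le\delta.$$

By (2.1), the largest fluctuation of $\iota[\boldsymbol W]$ is in the direction of $H_1$ or $H_2$. What matters is whether a change of parameter can absorb one of these directions. Let $\mathcal T\subset L^2(\Phi)$ be the span of the components of $\mathsf s\circ Q$. The next lemma is proved in the Appendix.

**Lemma 4.2.** *If $\kappa=1$, then neither $H_1$ nor $H_2$ belongs to $\mathcal T$.*

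We use twice the following elementary fact. A dense linear subspace of a Hilbert space meets every closed affine subspace of finite codimension in a dense subset of it.

### 4.1. The regular case

*Proof of Proposition 4.1 for $\kappa=1$.* By Lemma 4.2 and the preceding fact, there is a centered polynomial $p\perp\mathcal T$ whose coefficients on $H_1$ and $H_2$ are both non-zero. By (2.1), $\|\iota[\boldsymbol W](p)\|_2\ge cr$. By (2.2), there is $a>0$ such that, with probability at least $1-\alpha/3$,
$$|\iota[\boldsymbol W](p)|\ge2ar. \tag{4.1}$$

The space $\mathcal F=\{f-\Psi(f):f\in C_c^\infty(\mathbb R)\}$ is dense among the centered elements of $L^2(\Psi)$. The components of $\mathsf s$ are linearly independent, so there is $f\in\mathcal F^d$ such that $\Psi(f\mathsf s^\top)$ is the identity matrix. By (2.1), there is $B$ such that, with probability at least $1-\alpha/3$,
$$|\iota[\boldsymbol Z](f)|\le Br. \tag{4.2}$$

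Fix $\tau>0$ with $8\tau\|\mathsf s\|_2B\le a$ and $\tau^2\le a^2\alpha/3$. Choose $q\in\mathcal F$ with $\|q\circ Q-p\|_2\le\tau$. By (2.1) and Chebyshev's inequality, with probability at least $1-\alpha/3$,
$$|\iota[\boldsymbol Z](q)-\iota[\boldsymbol W](p)|\le ar. \tag{4.3}$$

Since $p\perp\mathcal T$, we have $|\Psi(q\mathsf s)|\le\tau\|\mathsf s\|_2$. Differentiability at $0$ gives $\delta>0$ such that, for $|\theta|\le\delta$,
$$|\theta|\le2|\Psi_\theta(f)|,\qquad|\Psi_\theta(q)|\le2\tau\|\mathsf s\|_2|\theta|.$$
On the intersection of the events (4.1)–(4.3), inequality (2.4) now yields
$$|\theta|\le2Br+C\mathfrak D_\theta,\qquad ar\le2\tau\|\mathsf s\|_2|\theta|+C\mathfrak D_\theta.$$
Substituting the first bound into the second gives $ar\le ar/2+C\mathfrak D_\theta$. Hence $r+|\theta|\le C\mathfrak D_\theta$. ∎

### 4.2. The exceptional cases

*Proof of Proposition 4.1 for $\kappa=1/2$.* In (L) we have $F_\theta=N(c\theta,1)$, and we put $m=1$ and $c_m=1$. In (S), (2.3) gives $F_\theta=N(0,e^{2\theta/\beta})$, and we put $m=2$ and $c_m=3$.

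In both cases $v=F_\theta(H_m)$ is comparable to $\theta$ near $0$, and $F_\theta(H_{2m})=c_mv^2$. The density of $F_\theta$ with respect to $\Phi$ is
$$\sum_{j\ge0}\frac{v^jH_j}{j!}\quad(m=1),\qquad\sum_{j\ge0}\frac{v^jH_{2j}}{2^jj!}\quad(m=2).$$
Its component of degree greater than $2m$ has norm $\mathrm O(|v|^3)$ in $L^2(\Phi)$.

Write $\iota=\iota[\boldsymbol W]$ and define
$$P=\iota(H_{2m})-c_m\,\iota(H_m)^2,\qquad\varrho^2=\|P\|_2.$$
Since $\mathbb EP=-c_mm!\,r_m^2$, we have $r_m\le\varrho$. Gaussian hypercontractivity gives $\|\iota(H_m)\|_4\le3^{m/2}\|\iota(H_m)\|_2$. Hence
$$r_{2m}\le\|P\|_2+c_m\|\iota(H_m)\|_4^2\le C\varrho^2.$$
In particular $\varrho>0$. Since $r_{2m}\le1$, also $r_{2m}\le C\varrho$. Thus $r_2\le C\varrho$ in both cases.

For $\tau\in(0,1)$, choose $f,q\in C_c^\infty(\mathbb R\setminus\{0\})$ such that $f-H_m$ and $q-H_{2m}$ have norm at most $\tau$ and are orthogonal to all polynomials of degree at most $2m$. By (2.1), both $\iota(f-H_m)$ and $\iota(q-H_{2m})$ have $L^2$ norm at most $\tau r_{2m}$. Put $\widetilde P=\iota(q)-c_m\iota(f)^2$. Then, with constants independent of $\tau$,
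$$\mathbb E|\widetilde P-P|\le C\tau\varrho^2,\qquad\|\iota(f)\|_2\le C\varrho.$$
Apply (2.2) to $P$, then fix $\tau$ small and use Markov's inequality. We obtain $a,B>0$ such that, with probability at least $1-\alpha$,
$$|\widetilde P|\ge a\varrho^2,\qquad|\iota(f)|\le B\varrho. \tag{4.4}$$

The map $U$ is smooth away from its zero, so $f\circ U$ and $q\circ U$ belong to $C_c^\infty(\mathbb R)$. By (2.4) and the expansion of the density,
$$\iota(f)=v+\mathrm O(|v|^3+\mathfrak D_\theta),\qquad\iota(q)=c_mv^2+\mathrm O(|v|^3+\mathfrak D_\theta).$$
Since $\mathfrak D_\theta\le\pi$, this gives $|\widetilde P|\le C(|v|^3+\mathfrak D_\theta)$. On the event (4.4), it follows that
$$\varrho^2+v^2\le C(|v|^3+\mathfrak D_\theta).$$
For small $\delta$ the cubic term is absorbed by the left side, and $|\theta|+r_2\le C\mathfrak D_\theta^{1/2}$. ∎

## 5. Lower bounds

We construct correlated samples with parameter $0$ that look like independent samples with another parameter.

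*Proof of Theorem 2.4(b).* Let $\mathcal C$ be honest, put $\zeta=(1-2\alpha)/4$, and write $\mathbb P_\theta=\Psi_\theta^{\otimes n}$.

**Step 1.** Let $g,\xi_1,\xi_2,\dots$ be standard normal variables and $e_1,e_2,\dots$ uniform signs, all independent. For small $u>0$, define $\boldsymbol W$ and $\theta(g)$ as follows.

- If $\kappa=1$, take $W_k=\xi_k$, and let $\theta(g)$ be $u$ times a coordinate vector.
- In (L) with normal $\Psi$, take $W_k=ug+\sqrt{1-u^2}\,\xi_k$ and $F_{\theta(g)}=N(ug,1)$.
- In (S) with a signed power, take $W_k=\sqrt u\,e_kg+\sqrt{1-u}\,\xi_k$ and $F_{\theta(g)}=N(0,s^2)$, where $s^2=1+u(g^2-1)$.
- If $\kappa=0$, take $W_k=ug+\sqrt{1-u^2}\,\xi_k$ and $F_{\theta(g)}=N(ug,1-u^2)$.

Given the signs, $\boldsymbol W$ is a centered Gaussian vector with unit variances. Given $g$, the $Z_k$ are i.i.d. with some law $G_g$.

Fix a compact set $S\subset\mathbb R\setminus\{0,\pm1\}$ with $\mathbb P[g\in S]\ge1-\zeta$. For $g\in S$ and $u$ below a fixed threshold, $\theta(g)\in\Theta$ and $|\theta(g)|\ge cu$. When $\kappa=0$, we have $G_g=\Psi_{\theta(g)}$. In the other cases, the Hellinger distance satisfies
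$$\mathrm{Hel}(G_g,\Psi_{\theta(g)})\le Cu^{1/\kappa},\qquad g\in S. \tag{5.1}$$

In the first case, (5.1) follows from finite Fisher information. In the second, it compares two normal laws whose variances differ by $u^2$. In the third, put $b=\sqrt u\,g/s$. By Mehler's formula, the conditional density of $W_k/s$ with respect to $\Phi$ is
$$\sum_{j\text{ even}}b^jH_j(1)H_j/j!.$$
Since $H_2(1)=0$, its $L^2(\Phi)$ distance from $1$ is $\mathrm O(b^4)=\mathrm O(u^2)$. This proves (5.1).

**Step 2.** Suppose there is an admissible signal such that, given any $g\in S$, the law of $\boldsymbol X=\boldsymbol Y+\boldsymbol Z$ is within $\zeta$ of $\mathbb P_{\theta(g)}$ in total variation.

Honesty, applied conditionally on the signs, gives $\mathbb P[0\notin\mathcal C(\boldsymbol X)]\le\alpha$. Hence
$$\int_S\mathbb P_{\theta(g)}[0\notin\mathcal C]\,\mathrm d\Phi(g)\le\alpha+\zeta.$$
Honesty also gives $\mathbb P_\theta[\theta\notin\mathcal C]\le\alpha$ for every $\theta\in\Theta$. Therefore
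$$\int_S\mathbb P_{\theta(g)}\big[0\in\mathcal C,\ \theta(g)\in\mathcal C\big]\,\mathrm d\Phi(g)\ge1-2\alpha-2\zeta=2\zeta.$$
So $\mathbb E_\theta|\mathcal C|\ge cu$ for some $\theta$. If $\kappa=0$, this completes the proof, with $u$ fixed and $\boldsymbol Y=0$.

**Step 3.** For $\kappa>0$, we satisfy the hypothesis of Step 2 in two ways. Let $c_0$ be a small constant.

First take $u^{1/\kappa}=c_0n^{-1/2}$ and $\boldsymbol Y=0$. By (5.1) and tensorization, the total variation distance is at most $Cc_0\le\zeta$. Thus, for some $\theta$,
$$\mathbb E_\theta|\mathcal C|\ge cn^{-\kappa/2}. \tag{5.2}$$

Next, if $\varepsilon>0$, take $u^{1/\kappa}=c_0\varepsilon$. Given $g\in S$, couple each $Z_k$, independently over $k$, with a variable $Z_k'\sim\Psi_{\theta(g)}$ that differs from it with probability at most $Cc_0\varepsilon$. Put $\boldsymbol Y=\boldsymbol Z'-\boldsymbol Z$ if $g\in S$ and at most $\varepsilon n$ coordinates differ. Otherwise put $\boldsymbol Y=0$.

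This signal is admissible. By Markov's inequality, $\boldsymbol X=\boldsymbol Z'$ with conditional probability at least $1-Cc_0\ge1-\zeta$. Hence $\mathbb E_\theta|\mathcal C|\ge c\varepsilon^\kappa$ for some $\theta$, where the noise is independent and $D_n=n\le D$.

**Step 4.** Let $h=\lfloor D/n\rfloor$ and $N=\lceil n/h\rceil$, so that $N\le4n^2/D$. Repeat each of $N$ observations at most $h$ times to obtain $n$ observations. This turns $\mathcal C$ into an honest set for sample size $N$ and zero signal.

When the $N$ observations are independent, the repeated vector has $D_n\le nh\le D$. By (5.2), for some $\theta$ the expected size under this correlation matrix is at least
$$cN^{-\kappa/2}\ge c(\sqrt D/n)^\kappa.$$
The larger of this bound and $c\varepsilon^\kappa$ gives the claim. ∎

## 6. Application to high-frequency observations

Following [8], let $\mathcal X=\mathcal Y+\sigma\mathcal Z$ be observed at the times $k/n$ in $[0,1]$. Suppose that the rescaled increments $n^H(\mathcal Z_{k/n}-\mathcal Z_{(k-1)/n})$ have law $\Psi$ and some Gaussian copula, with $H$ and $\Psi$ known. Suppose also that, for known $V$ and $1\le p<1/H$,
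$$\sum_{k=1}^n|\mathcal Y_{k/n}-\mathcal Y_{(k-1)/n}|^p\le(\sigma V)^p\quad\text{almost surely}.$$

**Corollary 6.1.** *Apply (2.7) in model (S) to the rescaled increments of $\mathcal X$, with $\varepsilon=\min\{1,Vn^{H-1/p}\}$. The resulting interval for $\log\sigma$ has coverage at least $1-\alpha$, whatever the Gaussian copula.*

*(a) If $\mathcal Z$ is a fractional Brownian motion of index $H$, its expected size is $\mathrm O(n^{-\min\{1/p-H,\,1-H,\,1/2\}/2})$.*

*(b) If $\mathcal Z$ is a strictly stable Lévy process of index $1/H\in(1,2)$, its expected size is $\mathrm O(n^{H-1/p})$.*

*Proof.* The signal is admissible by Hölder's inequality. In (a), $\kappa=1/2$ and $D_n=\mathrm O(n^{\max\{1,2H\}})$. In (b), $\Psi$ has infinite variance, so it is not a signed power and $\kappa=1$. Moreover, $r=n^{-1/2}$ and $1/p-H<1/2$. Both claims follow from Theorem 2.4(a). ∎

The rate in (b) equals the estimation rate obtained in [8] for independent increments.

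## 7. Conclusion

Under a Gaussian copula, the sorted sample carries its own error bar. Outside an explicit list of laws, this error bar has the optimal estimation rate, although nothing is assumed about the correlations. For the exceptional laws it loses exactly a square root, except in the normal location-scale model, where it cannot shrink.

These results concern rates. The constant in Theorem 2.2 depends on a compactness argument and is not explicit. Replacing it in (2.7) by any sequence $K_n\to\infty$ gives a computable set whose coverage tends to one uniformly in $R$, at the price of a factor $K_n$ in size. Sharp constants remain open, as does the removal of analyticity, which is used only in Step 1 of Lemma 3.3.

## Appendix. Proofs of auxiliary lemmas

*Proof of Lemma 3.2.* Let $\omega_1\ge\omega_2\ge\cdots$ be the eigenvalues of the correlation matrix of the $j$th vector, which has length $n$. Let $\phi_l$ be corresponding orthonormal eigenvectors. Realize $W_i^j=\langle u^i,g\rangle$ with $u^i_l=\sqrt{\omega_l}\,\phi_l(i)$, using the same $g$ for all $j$.

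Let $\Lambda_j$ be the empirical law of the unit vectors $u^i$. The unit ball of $\ell^2$ is compact and metrizable for coordinatewise convergence, so $\Lambda_j\to\Lambda$ along a subsequence. The monotonicity of $\int u_l^2\,\mathrm d\Lambda_j=\omega_l/n$ passes to the limit.

Fix $f(w)=e^{isw}$, and let $\mathbb E_m$ denote expectation given $g_1,\dots,g_m$. As $j\to\infty$,
$$\mathbb E_m\,\iota[\boldsymbol W^j](f)=\int\exp\Big(is\sum_{l\le m}u_lg_l-\frac{s^2}2\Big(1-\sum_{l\le m}u_l^2\Big)\Big)\mathrm d\Lambda_j\ \longrightarrow\ \mathbb E_m\,\nu_g(f).$$
The conditional covariances $c_{ik}$ of $\boldsymbol W^j$ satisfy
$$n^{-2}\sum_{i,k}c_{ik}^2=\sum_{l>m}(\omega_l/n)^2\le1/m.$$
The conditional covariance of $f(W_i^j)$ and $f(W_k^j)$ has modulus
$$e^{-s^2(c_{ii}+c_{kk})/2}\,|e^{s^2c_{ik}}-1|\le s^2|c_{ik}|.$$
By the Cauchy–Schwarz inequality, uniformly in $j$,
$$\mathbb E\big|\iota[\boldsymbol W^j](f)-\mathbb E_m\,\iota[\boldsymbol W^j](f)\big|^2\le s^2m^{-1/2}.$$

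By martingale convergence, $\mathbb E_m\nu_g(f)\to\nu_g(f)$ in $L^2$ as $m\to\infty$. Hence $\iota[\boldsymbol W^j](f)\to\nu_g(f)$ in $L^2$ for every $s$. Integrate in $s$ against $\Phi$ and pass to a further subsequence. Almost surely, the characteristic functions then converge to that of $\nu_g$ for almost every $s$, which implies weak convergence. ∎

*Proof of Lemma 4.2.* Suppose that $H_m\circ U=h\cdot\mathsf s$ for some $h\in\mathbb R^d$ and $m\in\{1,2\}$. For almost every $x$, the derivative of $\Psi_\theta(x)$ at $\theta=0$ in the direction $h$ is $-v(x)\psi(x)$, where $v$ is a non-zero affine function. It is constant in (L) and proportional to $x$ in (S). By (A), the same derivative equals
$$\int_{-\infty}^xH_m(U)\,\mathrm d\Psi=-H_{m-1}(U(x))\,\Phi'(U(x)).$$
The function $U$ is locally absolutely continuous, and $\psi=\Phi'(U)U'$. Therefore $vU'=H_{m-1}(U)$ almost everywhere.

If $m=1$, then $U'=1/v$. Local integrability forces $v$ to be constant. So $\Psi$ is normal and the model is (L) or (LS), which gives $\kappa\ne1$.

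If $m=2$, then $vU'=U$. A constant $v$ would make $U$ an exponential, which does not map onto $\mathbb R$. Hence $v(x)=\beta(x-x_0)$, and $U$ is a multiple of $|x-x_0|^{1/\beta}$ on each side of $x_0$. Since $U$ is an increasing homeomorphism, $\beta>0$ and the two multiples have opposite signs. In (S), $x_0=0$ and (2.3) holds. In (LS), continuity and positivity of $\psi$ at $x_0$ force $U$ to be affine, so $\Psi$ is normal. In both cases $\kappa\ne1$. ∎
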